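\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsthm,amsmath,amssymb}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Rec}{\mathcal{R}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}\\}
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}

\title{A phase transition for small ball probabilities in integrated shape-sensitive metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the exact logarithmic order of small ball probabilities, around almost every path, for the Hausdorff and Fr\'echet distances and for their integrated ball versions. The results cover real-valued fractional Brownian motion of every Hurst index $\alpha$, as well as scalar diffusions. The Fr\'echet metrics behave like the supremum norm. The integrated Hausdorff metric has a phase transition at the integration order $p=(1-\alpha)/\alpha$, beyond which a new continuous family of exponents appears. For Brownian motion the exponent is $3p/(2p+1)$ when $p>1$. Minimax rates for pointwise functional regression in all these metrics follow.
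\end{abstract}

\begin{keyword}
Fractional Brownian motion \sep Fr\'echet distance \sep Functional data analysis \sep Hausdorff distance \sep Small ball probability.
\end{keyword}

\end{frontmatter}

\section{Introduction}

Nonparametric methods for functional data compare curves through a metric, and their accuracy at a curve $x$ depends on the chance that an observation falls close to $x$. These small ball probabilities (SBPs) govern both the convergence rates of kernel estimators and the corresponding lower bounds. See, for example, Ferraty and Vieu \cite{FV} and Mas \cite{Mas}.

For norms the theory is well developed, and Li and Shao \cite{LS} give a survey. If $W$ is a fractional Brownian motion with Hurst index $\alpha$, then $-\log\Prob(\|W\|_\infty\le r)$ is of order $r^{-1/\alpha}$ \cite{MR}. Dereich and Lifshits \cite{DL} showed that this order persists when the ball is centered at a typical path. Dereich and Scheutzow \cite{DS} solved the related quantization problem. This theory uses the fact that all balls of a given radius are translates of one convex set.

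Shape-sensitive metrics lack that property. Helander, Laketa, Ilmonen, Nagy, Van Bever and Viitasaari \cite{Hel} introduced the integrated ball metrics $d_H^{\epsilon,p}$ and $d_F^{\epsilon,p}$, which average the Hausdorff and Fr\'echet distances $d_H$ and $d_F$ over moving windows of radius $\epsilon$. They left two questions open: what the SBPs of these distances are, and whether the SBPs of an integrated metric can be derived from those of the underlying one. The closest result that we know of is deterministic. Bounded sets of continuous functions have $d_H$-entropy of order at most $r^{-1}\log(1/r)$, see Sendov \cite{Sen}.

In this paper we answer both questions for fractional Brownian motion and related processes, with matching upper and lower bounds. Table~\ref{tab} gives the Brownian case. In general, $d_H^{\epsilon,p}$ has three regimes, according to whether $p$ is below, at or above $(1-\alpha)/\alpha$. Above this threshold its exponent differs from those of both metrics that it interpolates, and it cannot be read off from the rate for $d_H$.

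\begin{table}[ht]
\centering
\begin{tabular}{c|cccc}
$d$ & $d_H$ & $d_H^{\epsilon,1}$ & $d_H^{\epsilon,p}$, $p>1$ & $d_F$, $d_F^{\epsilon,p}$\\ \hline
order & $r^{-1}\log(1/r)$ & $r^{-1}\log^3(1/r)$ & $r^{-3p/(2p+1)}$ & $r^{-2}$
\end{tabular}
\caption{Order of $-\log\Prob(d(W,x)\le r)$ for Brownian motion, a typical path $x$ and $0<\epsilon<1$.}
\label{tab}
\end{table}

The new exponents come from the edges of the windows. A small local maximum that is followed by a long period of lower values is invisible to $d_H$, because higher values just before it hide it. A window that starts shortly before the maximum cuts those values off. Any nearby curve must therefore reproduce most of these maxima, and $p$ decides which scales matter.

Counting such maxima is related to persistence. Molchan \cite{Mol} found the persistence exponent of $W$, and sharp asymptotics were obtained recently in \cite{Mon,Sharp}. We need joint estimates of records and local oscillations, and prove them directly. In doing so we borrow the counting of strict records from Aurzada, Guillotin-Plantard and P\`ene \cite{AGP}. The passage from covering numbers to gaps is in the spirit of Lapidus and Pomerance \cite{LP}.

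Section~\ref{sec:main} fixes the framework and states the main result. Section~\ref{sec:regular} introduces a class of regular paths, derives covering and probability bounds for it, and shows that it contains almost every path of $W$. Section~\ref{sec:examples} treats diffusions and regression, and Section~\ref{sec:disc} lists what remains open.

\section{Small ball probabilities}\label{sec:main}

We work in $\mathcal C=\mathcal C([0,1],\R)$ and measure distances in the plane with the maximum norm. Any other norm changes the metrics below by bounded factors only. Throughout, $0<\alpha<1$, $\epsilon>0$ and $1\le p\le\infty$ are fixed, and
$$\theta=1-\alpha,\qquad p_*=\theta/\alpha .$$
The process $W$ is centered Gaussian on $\R$, with continuous paths, $W(0)=0$ and $\E|W(t)-W(s)|^2=|t-s|^{2\alpha}$. The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ means that a ratio lies between two such constants.

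\subsection{Definition}

For a closed interval $I\subset[0,1]$, let $d_H(f|_I,g|_I)$ be the Hausdorff distance between the graphs of $f$ and $g$ over $I$. Let
$$d_F(f|_I,g|_I)=\inf_\phi\max_{s\in I}\max\big\{|s-\phi(s)|/|I|,\ |f(s)-g(\phi(s))|\big\},$$
where $\phi$ runs over the continuous nondecreasing surjections $I\to I$. Put $B(t,\epsilon)=[t-\epsilon,t+\epsilon]\cap[0,1]$.

\begin{defn}[Integrated ball metrics \cite{Hel}]
The distance $d_H^{\epsilon,p}(f,g)$ is the $L_p[0,1]$ norm of $t\mapsto d_H(f|_{B(t,\epsilon)},g|_{B(t,\epsilon)})$. The distance $d_F^{\epsilon,p}$ is obtained from $d_F$ in the same way.
\end{defn}

Both are metrics \cite[Theorem 3]{Hel}, and for $\epsilon\ge1$ they equal $d_H$ and $d_F$. Moreover,
\begin{equation}\label{eq:compare}
\min\{\epsilon,1\}^{1/p}\,d_H(f,g)\le d_H^{\epsilon,p}(f,g)\le d_F^{\epsilon,p}(f,g)\le\|f-g\|_\infty .
\end{equation}
The first inequality holds because a point at which $d_H(f,g)$ is attained belongs to $B(t,\epsilon)$ for a set of $t$ of measure at least $\min\{\epsilon,1\}$. The other two hold window by window.

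\begin{defn}[Rate function]
For $d=d_F^{\epsilon,p}$, let $\psi(r)=r^{-1/\alpha}$. For $d=d_H^{\epsilon,p}$, let
$$\psi(r)=\begin{cases}
r^{-1}\log(1/r)&\text{if $\epsilon\ge1$ or $p<p_*$},\\[1mm]
r^{-1}(\log(1/r))^{2+1/p}&\text{if $\epsilon<1$ and $p=p_*$},\\[1mm]
r^{-\gamma}&\text{if $\epsilon<1$ and $p>p_*$},
\end{cases}$$
where
$$\gamma=\frac{\alpha(2-\alpha)}{\alpha+(1-\alpha)^2/p}.$$
\end{defn}

\subsection{Main result}

\begin{thm}\label{thm:main}
Let $d$ be $d_H^{\epsilon,p}$ or $d_F^{\epsilon,p}$. Let $X$ be a random element of $\mathcal C$ such that the law of $X-X(0)$ is absolutely continuous with respect to that of $W|_{[0,1]}$. There are $c,C>0$, depending only on $\alpha,\epsilon,p$, such that for almost every $x$ under the law of $X$ and all sufficiently small $r$,
$$e^{-C\psi(r)}\le\Prob\big(d(X,x)\le r\big)\le e^{-c\psi(r)}.$$
\end{thm}

\begin{rmk}
As $p$ goes from $p_*$ to $\infty$, the exponent $\gamma$ increases from $1$ to $2-\alpha$, which is the dimension of the graph of $W$. It always stays below $1/\alpha$. Since $p\ge1$, all three regimes occur when $\alpha<1/2$, the last two when $\alpha=1/2$, and only the last when $\alpha>1/2$. The rate for $d_H$ does not depend on $\alpha$, whereas $\gamma$ does. Hence the order of the SBPs of a metric does not determine that of its integrated version.
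\end{rmk}

\begin{rmk}
The center matters. Since $d_H(f,0)=\|f\|_\infty$, \eqref{eq:compare} gives $-\log\Prob(d(W,0)\le r)\asymp r^{-1/\alpha}$ for all our metrics. In the Hausdorff metrics, the ball around the mean is thus far less likely than a typical ball. For a norm, Anderson's inequality says that it is the most likely one.
\end{rmk}

Theorem~\ref{thm:main} is proved at the end of the next section.

\section{Regular paths}\label{sec:regular}

\subsection{Definition}

A number is \emph{dyadic} if it equals $2^{-k}$ for an integer $k\ge0$. A \emph{cell} of dyadic length $h$ is an interval $J=[ih,(i+1)h]\subset[0,1]$, with $i$ an integer. We write $J^+$ for the open concentric interval of length $3h$. For $f\in\mathcal C$, put
$$Z_J=h^{-\alpha/2}\sup_{s\ne t\in J}\frac{|f(s)-f(t)|}{|s-t|^{\alpha/2}},\qquad w_J=(1+Z_J)^{2/\alpha}.$$
The oscillation of $f$ on $J$ satisfies $\osc_Jf\le Z_Jh^\alpha$. The \emph{pieces} of $J$ are the intervals obtained by cutting $J$ into $\lfloor w_J\rfloor$ equal parts. Since $\lfloor w_J\rfloor\ge Z_J^{2/\alpha}$, the oscillation of $f$ on each piece is at most $h^\alpha$.

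A point $s\in[0,1-T]$ is a \emph{$T$-record} of $f$ if $f(s)=\max_{[s,s+T]}f$. Let $\Rec(h,T)$ be the set of cells of length $h$ that contain a $T$-record, and let
$$N(h,T)=h^{-\alpha}T^{-\theta}.$$
A cell $[iT,(i+1)T]$ is a \emph{hill} if $i$ is odd and the maximum of $f$ on it exceeds both endpoint values by at least $4T^\alpha$.

Fix a dyadic $b\le\min\{\epsilon,1\}/2$, with $b\le1-\epsilon$ if $\epsilon<1$. Every window $B(t,\epsilon)$ then contains a cell of length $b$. Given $K\ge1$ and a small $\tau>0$, call a dyadic pair $(h,T)$ \emph{admissible} if $T^{2/\alpha}\le h\le T\le\tau$. Let $\G=\G(K,\tau)$ be the Borel set of all $f\in\mathcal C$ that satisfy the following for every admissible pair.

\paragraph{Assumptions}
\begin{enumerate}
\item[(A1)] Each of the four functions $\pm f(t)$, $\pm f(1-t)$ satisfies
$$\sum_{J\in\Rec(h,T)}w_J\le KN(h,T)\qquad\text{and}\qquad\sum_{|J|=T}w_J\le K/T.$$
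\item[(A2)] The sum of $\osc_Jf$ over the cells $J\in\Rec(h,T)$ contained in $[0,b]$ is at least $K^{-1}T^{-\theta}$.
\item[(A3)] Every cell of length $b$ contains at least $1/(KT)$ hills of length $T$.
\end{enumerate}

Assumption (A1) limits the number of record cells and the roughness of $f$ on them. Assumptions (A2) and (A3) ensure that $f$ has enough features for the Hausdorff and Fr\'echet metrics to detect. The set $\G$ is invariant under adding constants, and it grows as $\tau$ decreases.

\subsection{General properties}

If $\varphi$ is smooth with compact support, then $\varphi-\varphi(0)$ belongs to the Cameron--Martin space of $W$. Its squared norm is
$$\|\varphi\|_W^2=c_\alpha\int|\hat\varphi(\lambda)|^2|\lambda|^{1+2\alpha}\,d\lambda.$$
We fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[-1/3,1/3]$ and $0$ outside $(-1,1)$. The norm of $t\mapsto\delta^\alpha\chi((t-a)/\delta)$ depends on neither $a$ nor $\delta$.

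\begin{lem}\label{lem:anti}
Let $J_1,\dots,J_k$ be distinct cells of arbitrary lengths, none containing $0$. Let $A_i\subset J_i$ be nonempty compact sets with $A_i\cap J_l^+=\emptyset$ for $l>i$. Then, for all $y_i\in\R$ and $\delta_i>0$,
$$\Prob\Big(\big|\max_{A_i}W-y_i\big|\le\delta_i\text{ for all }i\Big)\le\prod_{i=1}^k\big(C\delta_i|J_i|^{-\alpha}\big),$$
where $C$ depends only on $\alpha$.
\end{lem}

\begin{proof}
Let $\varphi_i$ be the translate and dilate of $|J_i|^\alpha\chi$ that equals $|J_i|^\alpha$ on $J_i$ and vanishes outside $J_i^+$. We first check that
\begin{equation}\label{eq:bessel}
\Big\|\sum a_i\varphi_i\Big\|_W^2\le C\sum a_i^2,
\end{equation}
which is a standard estimate for smooth atoms \cite{FJ}. Let $F_h$ be the sum of the terms with $|J_i|=h$, and let $n_h$ be the Euclidean norm of their coefficients. Their supports have bounded overlap, so
$$\Big(\int|\hat F_h(\lambda)|^2|\lambda|^{2u}d\lambda\Big)^{1/2}\le Ch^{\alpha+1/2-u}n_h$$
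for $u=0$ and $u=2$. H\"older's inequality extends this to $0\le u\le2$. For $h'\le h$, apply it with $u=\alpha+1$ to $F_h$ and with $u=\alpha$ to $F_{h'}$. This gives $|\langle F_h,F_{h'}\rangle_W|\le C(h'/h)^{1/2}n_hn_{h'}$, and summing over dyadic $h,h'$ yields \eqref{eq:bessel}.

By \eqref{eq:bessel}, the covariance of $W$ dominates that of $c\sum\xi_i\varphi_i$, where the $\xi_i$ are independent standard normal variables. So $W$ has the law of $W'+c\sum\xi_i\varphi_i$, with $W'$ a continuous Gaussian process independent of the $\xi_i$. In this representation, $\max_{A_i}W$ is the sum of $c|J_i|^\alpha\xi_i$ and a function of $W',\xi_1,\dots,\xi_{i-1}$. The claim follows by integrating out $\xi_k,\dots,\xi_1$ in this order.
\end{proof}

\begin{thm}\label{thm:regular}
Let $d$ be $d_H^{\epsilon,p}$ or $d_F^{\epsilon,p}$, and let $K\ge1$. There are $c,C>0$ such that the following holds for every small $\tau$ and all $r$ below a threshold depending on $\tau$.
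\begin{itemize}
\item[(i)] The set $\G\cap\{\|f\|_\infty\le1/\tau\}$ is covered by at most $e^{C\psi(r)}$ sets of $d$-diameter at most $r$.
\item[(ii)] For every $g\in\mathcal C$, we have $\Prob(W\in\G,\ d(W,g)\le r)\le e^{-c\psi(r)}$.
\end{itemize}
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
Each construction below has one free dyadic parameter, and halving it changes the resulting radius by a bounded factor. Since $\psi$ is regularly varying, it suffices to treat these radii.

For (i), we assign a binary description to each $f$ and group together the functions with the same description. An integer $k$ is written in a prefix code with at most $C\log(2+|k|)$ bits. It is enough to bound the length of the descriptions by $C\psi(r)$ and the diameter of the groups by $Cr$.

\step{Step 1: Statement (i) for $d_F^{\epsilon,p}$ and $d_H$.}
For a cell $J$ and $\delta\ge|J|^\alpha$, the \emph{piece data} at precision $\delta$ consist of $\lfloor w_J\rfloor$ and the integers $\lfloor f/\delta\rfloor$ at the endpoints of the pieces. Consecutive integers in this list differ by at most one. So the data take at most $Cw_J$ bits once one of these integers is known. Two functions with the same piece data differ by at most $3\delta$ on $J$.

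By (A1), the piece data of all cells of length $T$ at precision $T^\alpha$ take $C/T$ bits. With \eqref{eq:compare}, this proves (i) for $d_F^{\epsilon,p}$. For $d_H$, list $\lfloor\max_J(\pm f)/r_0\rfloor$ for all cells of a dyadic length $r_0$. This takes $Cr_0^{-1}\log(1/r_0)$ bits. By the intermediate value theorem, functions with the same list are within $r_0$ in $d_H$.

\step{Step 2: A description for $d_H^{\epsilon,p}$, $\epsilon<1$.}
Put $\sigma_*=\alpha/\theta$ and $\sigma_p=\theta/(p-\theta)$, with $\sigma_\infty=0$. The difference $\sigma_*-\sigma_p$ has the sign of $p-p_*$. Let $\sigma=(\sigma_*+\sigma_p)/2$. For a small dyadic $r_0$, define
$$h_j=r_02^{-j},\qquad T_j=r_02^{\lfloor\sigma j\rfloor},\qquad 0\le j\le n,$$
where $n$ is the first index with $h_n^\alpha\le T_n$. Then $T_n\asymp h_n^\alpha$ and $n\asymp\log(1/r_0)$, and all pairs $(h_j,T_j)$ are admissible. Write $\Rec_j=\Rec(h_j,T_j)$. For $f$, and likewise for its three reflections in (A1), we list
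\begin{enumerate}
\item[(a)] $\lfloor\max_Jf/r_0\rfloor$ for all cells $J$ of length $r_0$;
\item[(b)] for each $j\le n$, the set $\Rec_j$ and the integers $\lfloor\max_Jf/T_j\rfloor$, $J\in\Rec_j$;
\item[(c)] the piece data at precision $T_n$ of all $J\in\Rec_n$.
\end{enumerate}

Part (a) and level $j=0$ of (b) take $Cn/r_0$ bits. For $j\ge1$, every cell of $\Rec_j$ is a half of a cell $J'\in\Rec_{j-1}$, so $\Rec_j$ is specified by two bits for each $J'$. The maximum on a half differs from the maximum on $J'$ by at most
$$Z_{J'}h_{j-1}^\alpha\le CZ_{J'}2^{(\alpha+\sigma)(n-j)}T_j .$$
We encode the new integer relative to the value listed for $J'$, at a cost of $C(1+n-j+\log(1+Z_{J'}))$ bits. By (A1), level $j$ takes $C(1+n-j)N(h_j,T_j)$ bits. Part (c) takes $CN(h_n,T_n)$ bits, because the maxima are known from (b). The total length is at most
\begin{equation}\label{eq:length}
C\sum_{j=0}^n(1+n-j)N(h_j,T_j),\qquad N(h_j,T_j)\asymp r_0^{-1}2^{j\theta(\sigma_*-\sigma)}.
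\end{equation}

\step{Step 3: Statement (i) for $d_H^{\epsilon,p}$, $\epsilon<1$.}
Let $f$ and $g$ have the same description, and let $I=[a,a']$ be a window. Let $j=j(a)$ be the first index such that $a$ is not interior to a cell of $\Rec_j$, and put $j(a)=n$ if there is none. In particular $j(0)=0$. Since $|I|\ge\epsilon$, we have $[a,a+3T_n]\subset I$. We claim that
\begin{equation}\label{eq:edge}
\max_{[a,a+3T_j]}g\ge\max_{[a,a+r_0]}f-3T_j .
\end{equation}
Let $s$ maximize $f$ on $[a,a+2T_j]$. If $s\ge a+T_j$, a cell of length $r_0$ containing $s$ lies in $[a,a+3T_j]$, and (a) gives \eqref{eq:edge}. Otherwise $s$ is a $T_j$-record. The rightmost cell $J$ of length $h_j$ containing $s$ then belongs to $\Rec_j$. If $a$ is not interior to $J$, then $J\subset[a,a+3T_j]$ and (b) gives \eqref{eq:edge}. If $a$ is interior to $J$, then $j=n$ and (c) gives $g(s)\ge f(s)-3T_n$. This proves the claim.

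The reflections give three more inequalities like \eqref{eq:edge}, for minima and for the endpoint $a'$. Let $\rho$ be the largest of the four numbers $3T_j$ involved. For $s\in[a+r_0,a'-r_0]$, a cell of length $r_0$ containing $s$ lies in $I$, and (a) applies. Hence every $s\in I$ has points $s',s''\in I$ within distance $\rho$ such that $g(s')\ge f(s)-\rho$ and $g(s'')\le f(s)+\rho$. The intermediate value theorem and the symmetry between $f$ and $g$ give $d_H(f|_I,g|_I)\le\rho$.

For $j\ge1$, the set of $t$ whose window has $j(a)=j$ has measure at most $h_{j-1}\#\Rec_{j-1}\le C(h_j/T_j)^\theta$. Therefore $d_H^{\epsilon,\infty}(f,g)\le3T_n$, and for $p<\infty$,
\begin{equation}\label{eq:diam}
d_H^{\epsilon,p}(f,g)^p\le C\sum_{j=0}^nT_j^p(h_j/T_j)^\theta\asymp r_0^p\sum_{j=0}^n2^{j(p-\theta)(\sigma-\sigma_p)} .
\end{equation}
We now compare \eqref{eq:length} and \eqref{eq:diam}.
\begin{itemize}
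\item If $p<p_*$, the first terms dominate both sums. The diameter is at most $Cr_0$ and the length at most $Cn/r_0$.
\item If $p=p_*$, the geometric factors equal one. The diameter is at most $Cr_0n^{1/p}$ and the length at most $Cn^2/r_0$.
\item If $p>p_*$, the last terms dominate. As $T_n\asymp h_n^\alpha$, the diameter is at most $Ch_n^{\alpha+\theta^2/p}$ and the length at most $Ch_n^{-\alpha(2-\alpha)}$.
\end{itemize}
In each case the length is at most $C\psi$ of the bound on the diameter. This proves (i).

\step{Step 4: Counting peaks.}
Let $\Pi(h,T)$ be the set of $T$-records $v\in[h,b]$ such that $f<f(v)$ on $[v-h,v)$. For $h\le T$, two such points are more than $h$ apart. By (A1), $\#\Pi(h,T)\le KN(h,T)$ for admissible pairs. We claim that there is a dyadic $c_1=c_1(K,\alpha)$ such that, for $f\in\G$,
\begin{equation}\label{eq:peaks}
\#\Pi(h,T)\ge c_1N(h,T)\quad\text{if $(h,T)$ is admissible and }h\le c_1T.
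\end{equation}

Let $R(h)$ count the cells of $\Rec(h,T)$ in $[0,b]$. Since $(\osc_Jf)^2\le h^{2\alpha}w_J$, assumptions (A1), (A2) and the Cauchy--Schwarz inequality give
$$K^{-3}N(h,T)\le R(h)\le KN(h,T).$$
Let $\lambda=2^{(1+\alpha)/2}$, and choose $k$ with $(\lambda2^{-\alpha})^k>K^4$. If $2^kh\le T$, these bounds force $R(h')\le\lambda R(2h')$ for some dyadic $h'\in[h,2^{k-1}h]$. Then at least $(2-\lambda)R(2h')$ record cells of length $2h'$ have exactly one half that is a record cell. The midpoint of each is an endpoint of a maximal run of consecutive record cells of length $h'$ in $[0,b]$. So there are at least $cN(h,T)$ runs.

Take any run but the first, and let $v$ be its first record. There is no $T$-record in $[v-h',v)$. A maximizer of $f$ on $[v-h',v]$ is a $T$-record, so it equals $v$. Thus $v\in\Pi(h,T)$. As $N(h,T)\ge1/\tau$ is large, \eqref{eq:peaks} follows.

\step{Step 5: Prescribing the heights of many peaks.}
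Consider dyadic scales $h_1>\dots>h_m$ and $T_1\le\dots\le T_m$, with $h_1\le c_1T_1$ and all pairs $(h_j/8,T_j)$ admissible. Put
$$N_j=N(h_j,T_j),\qquad\eta=\max_jT_jh_j^{-\alpha}.$$
Suppose that for each $f\in\G$ we have disjoint sets $V_j\subset\Pi(h_j,T_j)$ with $\#V_j\ge c_1N_j/2$, and let $V$ be their union. For $v\in V_j$, let $J_v$ be the rightmost cell of length $h_j/8$ containing $v$. Given deterministic numbers $y_J$ indexed by cells, call $v\in V_j$ \emph{matched} if $|f(v)-y_{J_v}|\le T_j/4$. We show that for some $C_2=C_2(K,\alpha)$, if $C_2\eta<1$, then
\begin{equation}\label{eq:match}
\Prob(W\in\G,\text{ at least half of $V$ is matched})\le\big(e^{C_2}(C_2\eta)^{c_1/4}\big)^{N_1+\dots+N_m}.
\end{equation}

All points of $V$ are $T_1$-records, while for $v\in V_j$ the interval $[v-h_j,v)$ contains no $T_1$-record. These intervals are therefore pairwise disjoint, and distinct points $v\in V_i$, $v'\in V_j$ satisfy $|v-v'|>\min\{h_i,h_j\}$.

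Order the cells $J_v$ of the matched points by decreasing length, breaking ties from left to right. For each such cell $J$, let $A_J$ be $J$ minus the union of the sets $(J')^+$ over all later cells $J'$. The separation just noted gives $v\in A_{J_v}$, and hence $f(v)=\max_{A_{J_v}}f$. The sets $A_J$ depend only on the family of cells. By Lemma~\ref{lem:anti}, a given family with $k$ members occurs with probability at most $(C\eta)^k$. On the event in \eqref{eq:match}, $k\ge c_1\sum N_j/4$.

It remains to count the families. The cells at level $j$ form a subset of $\Rec(h_j/8,T_j)$. This subset can be specified by listing $\Rec(T_j,T_j)$, and then using two bits per cell to pass from $\Rec(h,T_j)$ to $\Rec(h/2,T_j)$. By (A1), the numbers of bits are bounded by a geometric series with sum at most $CN_j$. So at most $e^{C\sum N_j}$ families arise from $\G$, and \eqref{eq:match} follows.

\step{Step 6: Statement (ii) for $d_H$ and for $p<p_*$.}
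By \eqref{eq:compare}, it suffices to treat $d_H$. Take $m=1$, $h=c_1T$ and $V=\Pi(h,T)$. For $J=[u,u+h/8]$, let $y_J$ be the maximum of $g$ on $[u-h/2,u+h/2]$. If $d_H(f,g)\le h/8$, then $|f(v)-y_{J_v}|\le h/8$ for every $v\in V$, because $v$ maximizes $f$ on $[v-h,v+h]$. Here $N_1\asymp1/h$ and $\eta\asymp h^\theta$, so \eqref{eq:match} gives the bound $\exp(-ch^{-1}\log(1/h))$.

\step{Step 7: Statement (ii) for $d_H^{\epsilon,p}$, $\epsilon<1$, $p\ge p_*$.}
In the setting of Step 5, for $J=[u,u+h_j/8]$ let $y_J$ be the maximum of $g$ on $[u-h_j/2,u+T_j/2]$. For $0\le a\le b$, let $e(a)$ be the Hausdorff distance of $f$ and $g$ over the window $B(a+\epsilon,\epsilon)$, whose left endpoint is $a$. Suppose that $v\in V_j$ is not matched, and write $y=y_{J_v}$.
\begin{itemize}
\item If $y>f(v)+T_j/4$, take $a\in[v-h_j,v-3h_j/4]$. The point where $g$ attains $y$ is in the window. All points of the window within $T_j/4$ of it lie in $[v-h_j,v+T_j]$, where $f\le f(v)$. Thus $e(a)>T_j/4$.
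\item If $y<f(v)-T_j/4$, take $a\in[v-h_j/4,v]$. The point $v$ is in the window. All points of the window within $T_j/4$ of it lie in the interval defining $y$, where $g\le y$. Again $e(a)>T_j/4$.
\end{itemize}
Since the intervals $[v-h_j,v)$ are disjoint, we obtain for $p<\infty$ that
\begin{equation}\label{eq:unmatched}
d_H^{\epsilon,p}(f,g)^p\ge\sum_j(h_j/4)(T_j/4)^p\,\#\{v\in V_j\text{ not matched}\}.
\end{equation}
For $p=\infty$, a single unmatched point gives $d_H^{\epsilon,\infty}(f,g)>T_1/4$.

Let $p>p_*$. Take $m=1$ and $V=\Pi(h,T)$, where $T$ is the largest dyadic number below $\eta_0h^\alpha$. The constant $\eta_0$ is chosen so small that the right side of \eqref{eq:match} is at most $e^{-N_1}$. By \eqref{eq:peaks} and \eqref{eq:unmatched}, at least half of $V$ is matched whenever
$$d_H^{\epsilon,p}(f,g)\le r:=cT(hN_1)^{1/p}\asymp h^{\alpha+\theta^2/p}.$$
Since $N_1\asymp h^{-\alpha(2-\alpha)}\asymp r^{-\gamma}$, this proves (ii).

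Let $p=p_*$. Fix an integer $\ell$ with $K2^{-\ell\alpha}\le c_1/2$. For a small dyadic $r_0$ and $j\ge0$, put
$$h_j=c_1r_02^{-\ell j},\qquad T_j=r_02^{\lfloor\ell j/p\rfloor}.$$
Let $m$ be the last index with $T_m\le r_0^{\theta/2}h_m^\alpha$. Then $m\asymp\log(1/r_0)$, $\eta\le r_0^{\theta/2}$, $N_j\asymp1/r_0$ and $h_jT_j^p\asymp r_0^{p+1}$. For $1\le j\le m$, define
$$V_j=\Pi(h_j,T_j)\setminus\Pi(h_{j-1},T_j).$$
Step 4 and the choice of $\ell$ give $\#V_j\ge c_1N_j/2$. The sets are disjoint, because a point of $V_i\cap V_j$ with $i<j$ would belong to $\Pi(h_{j-1},T_j)$. By \eqref{eq:unmatched}, at least half of $V$ is matched whenever $d_H^{\epsilon,p}(f,g)\le r:=cr_0m^{1/p}$. The right side of \eqref{eq:match} is at most $\exp(-cm^2/r_0)$, and $m^2/r_0\asymp\psi(r)$.

\step{Step 8: Statement (ii) for $d_F^{\epsilon,p}$.}
By the triangle inequality we may assume that $g\in\G$, at the cost of doubling the radius. By (A1), the cells of length $T$ have at most $K/T$ pieces for $g$ in total, and $g$ oscillates by at most $T^\alpha$ on each piece.

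Let $\delta=\eta_0T^\alpha$ with $\eta_0\le1$, and suppose that $f\in\G$ and $d_F^{\epsilon,p}(f,g)<\delta$. On some window $I$ there is then a continuous nondecreasing surjection $\phi:I\to I$ with $|f-g\circ\phi|\le\delta$. Let $J\subset I$ be a hill of $f$ of length $T$, and let $s$ maximize $g$ on $\phi(J)$. Then $|g(s)-\max_Jf|\le\delta$, and $g(s)$ exceeds the values of $g$ at both ends of $\phi(J)$ by at least $2T^\alpha$. A piece containing $s$ thus lies in the interior of $\phi(J)$, and the maximum of $g$ on that piece is $g(s)$.

By (A3), we obtain a set of at least $1/(KT)$ hills and a set of equally many pieces. When they are paired from left to right, the corresponding maxima of $f$ and $g$ differ by at most $\delta$. There are at most $2^{(K+1)/T}$ choices of the two sets. Hills have odd index, so Lemma~\ref{lem:anti} applies with $A_i=J_i$. For a small constant $\eta_0$, it gives
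$$\Prob(W\in\G,\ d_F^{\epsilon,p}(W,g)<\delta)\le2^{(K+1)/T}(C\eta_0)^{1/(KT)}\le e^{-1/T}.$$
Since $1/T\asymp\delta^{-1/\alpha}$, the proof is complete.
\end{proof}

\subsection{Fractional Brownian paths}

\begin{thm}\label{thm:fbm}
There is $K=K(\alpha,b)$ such that, almost surely, $W|_{[0,1]}$ belongs to $\G(K,\tau)$ for all sufficiently small $\tau$.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:fbm}]
The main task is a second moment bound for the weighted number of record cells. Put
$$M(a)=\max_{[a,a+1]}W-W(a),\qquad E_u(a,a')=\{M(a)\le u,\ M(a')\le u\},$$
and let $Q(u)$ be the integral of $\Prob(E_u(a,a'))$ over $(a,a')\in[-1,1]^2$.

\step{Step 1: $Q(u)\le Cu^{2\theta/\alpha}$ for all $u>0$.}
Let $u\le1$ and $\delta=u^{1/\alpha}$. Call $a$ \emph{strict} if $W(a+i\delta)\le W(a)-u$ for all integers $1\le i\le1/\delta$. Within an interval of length one, the values of $W$ at successive strict points of a progression with step $\delta$ decrease by at least $u$. The measure $S$ of the strict points in $[-1,1]$ therefore satisfies
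$$S\le2\delta\big(1+u^{-1}\osc_{[-1,1]}W\big),\qquad\text{so that}\qquad\E S^2\le Cu^{2\theta/\alpha}.$$

For $a\le a'$, let
$$\varphi(t)=4u\chi((t-a)/\delta)+2u\chi((t-a')/\delta).$$
Then $\|\varphi\|_W\le C$. View $E=E_u(a,a')$ as a set of paths, which is invariant under adding constants. For paths in $E+\varphi$, both $a$ and $a'$ are strict. Also $E-\varphi\subset E_{7u}(a,a')$. The Cameron--Martin formula and the Cauchy--Schwarz inequality give
$$\Prob(E)^2\le e^{\|\varphi\|_W^2}\,\Prob(E+\varphi)\,\Prob(E-\varphi).$$
Taking square roots and integrating over $a,a'$, we get $Q(u)\le C(\E S^2)^{1/2}Q(7u)^{1/2}$. Thus $q(u)=u^{-2\theta/\alpha}Q(u)$ satisfies $q(u)\le Cq(7u)^{1/2}$ for $u\le1$, and $q(u)\le4$ for $u\ge1$. By induction, $q\le\max\{4,C^2\}$.

\step{Step 2: The weighted count.}
For dyadic $h$, let $F^{(h)}=h^\alpha\sum w_J$. The sum runs over the cells $J$ of length $h$ that contain a point $s$ with $M(s)=0$. We show that
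\begin{equation}\label{eq:second}
\sup_h\E\big(F^{(h)}\big)^2<\infty .
\end{equation}
Let $Z(a)$ be $h^{-\alpha/2}$ times the H\"older seminorm of order $\alpha/2$ of $W$ on $[a,a+2h]$. If $J=[ih,(i+1)h]$ appears in the sum and $a\in[(i-1)h,ih]$, then $Z_J\le Z(a)$ and $M(a)\le2h^\alpha Z(a)$. Consequently,
\begin{equation}\label{eq:layers}
F^{(h)}\le h^{-\theta}\sum_{z=0}^\infty(z+2)^{2/\alpha}L_z,
\end{equation}
where $L_z$ is the measure of the set of $a\in[-1,1]$ with $Z(a)\ge z$ and $M(a)\le2(z+1)h^\alpha$.

Consider the normalized second differences
$$\zeta(s,\lambda)=\lambda^{-\alpha}\big(W(s-\lambda)-2W(s)+W(s+\lambda)\big).$$
Their variance is constant. The second difference of $|t|^{2\alpha}$ is bounded, so $t\mapsto\E[\zeta(s,\lambda)W(t)]$ has oscillation at most $C\lambda^\alpha$ on $\R$. Weighting by $e^{\pm\zeta}$ shifts $W$ by plus or minus this function, by the Cameron--Martin formula. Markov's inequality then gives
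\begin{equation}\label{eq:tilt}
\Prob\big(E_u(a,a'),\ |\zeta(s,\lambda)|\ge y\big)\le Ce^{-y}\,\Prob\big(E_{u+C\lambda^\alpha}(a,a')\big).
\end{equation}

For $i\le0$, let $\mathcal Z_i$ consist of the $2^{|i|}$ variables $\zeta(a+k2^ih,2^ih)$ with $k$ odd and $0<k<2^{1-i}$. For $i\ge1$, let $\mathcal Z_i=\{\zeta(a+2^ih,2^ih)\}$. Expand $W$ on $[a,a+2h]$ in the Faber--Schauder basis. Level $i\le0$ contributes at most $C2^{i\alpha/2}\max_{\mathcal Z_i}|\zeta|$ to $Z(a)$. The linear part is controlled by the telescoping identity
$$W(a+2h)-W(a)=-h^\alpha\sum_{i\ge1}2^{-i\theta}\zeta(a+2^ih,2^ih),$$
which holds because $W(t)/t\to0$ almost surely. With $2\nu=\min\{\alpha/2,\theta\}$, we obtain
$$Z(a)\le C\sum_{i\in\mathbb Z}2^{-2\nu|i|}\max_{\mathcal Z_i}|\zeta|.$$
So $Z(a)\ge z\ge1$ implies that $|\zeta|\ge cz2^{\nu|i|}$ for some $i$ and some $\zeta\in\mathcal Z_i$. Apply \eqref{eq:tilt} with $u=2(z+1)h^\alpha$, integrate over $a,a'$, and use Step 1. For $z\ge1$ this gives
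$$\E L_z^2\le Ch^{2\theta}\sum_{i\in\mathbb Z}2^{|i|}e^{-cz2^{\nu|i|}}\big(z+2^{|i|}\big)^{2\theta/\alpha}\le Ce^{-cz/2}h^{2\theta}.$$
Step 1 also gives $\E L_0^2\le Ch^{2\theta}$. Minkowski's inequality in \eqref{eq:layers} now proves \eqref{eq:second}.

\step{Step 3: Averaging over blocks.}
Norros and Saksman \cite[Theorem 4]{NS} proved that linear functionals of the increments of $W$ on $[0,2]$ and on $[i,i+2]$ have correlation at most $C|i|^{-2\theta}$. Kolmogorov and Rozanov \cite{KR} proved that, for jointly Gaussian families, the maximal correlation over all square integrable functionals equals that over linear ones. Let $F$ be a functional of the increments on $[0,2]$, and let $F_i$ be the same functional of $W(i+\cdot)$. It follows that the average of $F_i$ over any $k$ distinct integers has variance at most $Ck^{-\theta}\E F^2$.

We apply this to the fractional Brownian motion $T^{-\alpha}W(T\,\cdot)$, with $k\asymp1/T$.
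\begin{itemize}
\item For (A1), the first sum is at most $N(h,T)$ times the average of the $F_i$ for $F=F^{(h/T)}$, and \eqref{eq:second} applies. For the second sum take $F=w_{[0,1]}$, which has all moments by Fernique's theorem. The reflections have the same increments in law as $W$.
\item For (A2), take $F=(W(0)-\max_{[1,2]}W)^+$. Each level strictly between $\max_{[1,2]}W$ and $W(0)$, when $F>0$, is visited for the last time in $[0,1]$ at a $1$-record. So $F$ is at most the sum of the oscillations on the record cells. The sum in (A2) is thus at least $bT^{-\theta}$ times an average of the $F_i$.
\item For (A3), let $F$ be the indicator that $\max_{[1,2]}W\ge\max\{W(1),W(2)\}+4$. Use even shifts, separately in each of the $1/b$ cells of length $b$.
\end{itemize}
In the last two cases $\E F>0$, since $W$ has full support. By Chebyshev's inequality, for $K$ large enough each condition fails for a given pair $(h,T)$ with probability at most $CT^\theta$. For each dyadic $T$ there are at most $C\log(1/T)$ admissible values of $h$. The Borel--Cantelli lemma completes the proof.
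\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mu$ be the law of $X$, and write $\mu(x,r)=\Prob(d(X,x)\le r)$. Take $K$ from Theorem~\ref{thm:fbm}. By absolute continuity, $\mu$-almost every $x$ lies in $\G^*=\G\cap\{\|f\|_\infty\le1/\tau\}$ for some small dyadic $\tau$. We may therefore fix $\tau$ and consider only $x\in\G^*$. By monotonicity in $r$, it is enough to treat dyadic $r$.

For the lower bound, take the covering in Theorem~\ref{thm:regular}(i), whose sets may be assumed closed. The sets of $\mu$-measure below $e^{-(C+1)\psi(r)}$ have total measure at most $e^{-\psi(r)}$, which is summable over dyadic $r$. By the Borel--Cantelli lemma, $\mu$-almost every $x\in\G^*$ satisfies $\mu(x,r)\ge e^{-(C+1)\psi(r)}$ for small $r$.

For the upper bound, put $S_r(w)=\sum_y\mu(w+y,2r)$, where $y$ runs over the points of $r\mathbb Z$ with $|y|\le1+1/\tau$. By \eqref{eq:compare}, $\mu(x,r)\le S_r(x-x(0))$ for $x\in\G^*$. Fubini's theorem and Theorem~\ref{thm:regular}(ii) give
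$$\E[S_r(W);\,W\in\G]=\sum_y\int\Prob\big(W\in\G,\ d(W,g-y)\le2r\big)\,\mu(dg)\le\frac{C}{\tau r}\,e^{-c\psi(2r)}.$$
By Markov's inequality and the Borel--Cantelli lemma, almost surely on $\{W\in\G\}$ we have $S_r(W)\le e^{-c\psi(2r)/2}$ for small dyadic $r$. Absolute continuity transfers this statement to $X-X(0)$.
\end{proof}

\section{Examples}\label{sec:examples}

Theorem~\ref{thm:main} applies to $W$ with any Cameron--Martin drift and any random starting value. It is also stable under smooth changes of the vertical scale.

\begin{cor}[Transformed processes]\label{cor:transform}
Let $U$ satisfy the hypothesis of Theorem~\ref{thm:main}, and let $X=\Phi(U)$, where $\Phi:\R\to\R$ is continuously differentiable with $\Phi'>0$. Then the conclusion of Theorem~\ref{thm:main} holds for $X$, with constants that may depend on $x$.
\end{cor}

\begin{proof}
Fix $u\in\mathcal C$, and let $L\ge1$ be a bi-Lipschitz constant of $\Phi$ on $[\min u-1,\max u+1]$. If $d(u,v)$ or $d(\Phi(u),\Phi(v))$ is small enough, then \eqref{eq:compare} shows that $v$ takes its values in this interval. The definitions then give $L^{-1}d(u,v)\le d(\Phi(u),\Phi(v))\le Ld(u,v)$. It remains to use the regular variation of $\psi$.
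\end{proof}

Let $\alpha=1/2$. If $dU_t=a_t\,dt+dW_t$ with a continuous adapted drift, then the law of $U-U(0)$ is absolutely continuous with respect to Wiener measure \cite[Chapter 7]{LiSh}. Consider a diffusion $dX_t=a(X_t)\,dt+s(X_t)\,dW_t$ with Lipschitz coefficients and $s$ positive and continuously differentiable. The Lamperti transform $U_t=\int_0^{X_t}dy/s(y)$ has the preceding form, so Table~\ref{tab} holds for every such diffusion.

The table also holds for the base process $4t+e_X(t)$ of Models 1 and 2 in \cite{Hel}, where $e_X$ is a stationary Ornstein--Uhlenbeck process. The simulations there use $p=2$. For that choice, the small ball exponent of $d_H^{\epsilon,2}$ is $6/5$ for every $0<\epsilon<1$.

We turn to regression. Let $Y_i=m(X_i)+\xi_i$ for $i=1,\dots,n$, where the $X_i$ are independent copies of $X$ and the $\xi_i$ are standard normal, all independent. For $0<\beta\le1$, let $\mathcal M$ be the set of functions $m:\mathcal C\to[-1,1]$ with $|m(f)-m(g)|\le d(f,g)^\beta$.

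\begin{cor}[Minimax rates]
Let $X$ be as in Theorem~\ref{thm:main} or Corollary~\ref{cor:transform}, and define $r_n$ by $\psi(r_n)=\log n$. For almost every $x$, as $n\to\infty$,
$$\inf_{\hat m}\sup_{m\in\mathcal M}\E|\hat m(x)-m(x)|^2\asymp r_n^{2\beta},$$
with constants that may depend on $x$. A local average attains this rate.
\end{cor}

\begin{proof}
The function $\psi$ is regularly varying with negative index. So there are $c,C>0$ such that, for large $n$,
$$\Prob(d(X,x)\le Cr_n)\ge n^{-1/2},\qquad\Prob(d(X,x)\le cr_n)\le1/(2n).$$
Average the responses with $d(X_i,x)\le Cr_n$, and return $0$ if there are none. This estimator has risk at most $(Cr_n)^{2\beta}+2n^{-1/2}$. For the lower bound, compare $m_0=0$ with $m_1=((cr_n)^\beta-d(\cdot,x)^\beta)^+$. Both belong to $\mathcal M$, and they differ by $(cr_n)^\beta$ at $x$. The two laws of the sample are at total variation distance at most $1/2$, so Le Cam's two-point bound applies.
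\end{proof}

For diffusions and $0<\epsilon<1$, the minimax risk is of order $(\log n)^{-\beta}$ for the Fr\'echet metrics and $(\log n)^{-5\beta/3}$ for $d_H^{\epsilon,2}$. For $d_H$ it is of order $(\log\log n/\log n)^{2\beta}$. The class $\mathcal M$ depends on the metric, so the faster rates reflect stronger assumptions on $m$.

\section{Discussion}\label{sec:disc}

For the rough processes considered here, integrating the Hausdorff distance produces a geometry with its own small ball exponent. That exponent is set by $p$ and by the roughness of the paths, and it is the same for all $0<\epsilon<1$. In practical terms, $p$ can change the convergence rate, whereas a fixed $\epsilon$ in this range affects only constants.

Our results give the order of the logarithm of the SBPs, and we have not shown that its ratio to $\psi(r)$ converges. We have also kept $\epsilon$ fixed. Letting $\epsilon$ tend to zero together with $r$ should describe the crossover to the $L_p$ distance, which is relevant when $\epsilon$ is chosen from the data.

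Finally, our treatment of the Hausdorff metrics relies on the order of the real line, through records and the intermediate value theorem. Vector-valued curves, and planar Brownian motion in particular, need a different description of the features that a window exposes.

\begin{thebibliography}{99}

\bibitem{AGP} F. Aurzada, N. Guillotin-Plantard, F. P\`ene, Persistence probabilities for stationary increment processes, Stochastic Process. Appl. 128 (2018) 1750--1771.

\bibitem{DL} S. Dereich, M. A. Lifshits, Probabilities of randomly centered small balls and quantization in Banach spaces, Ann. Probab. 33 (2005) 1397--1421.

\bibitem{DS} S. Dereich, M. Scheutzow, High-resolution quantization and entropy coding for fractional Brownian motion, Electron. J. Probab. 11 (2006) 700--722.

\bibitem{FV} F. Ferraty, P. Vieu, Nonparametric Functional Data Analysis, Springer, 2006.

\bibitem{FJ} M. Frazier, B. Jawerth, Decomposition of Besov spaces, Indiana Univ. Math. J. 34 (1985) 777--799.

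\bibitem{Hel} S. Helander, P. Laketa, P. Ilmonen, S. Nagy, G. Van Bever, L. Viitasaari, Integrated shape-sensitive functional metrics, arXiv:2107.08917 (2021).

\bibitem{KR} A. N. Kolmogorov, Yu. A. Rozanov, On strong mixing conditions for stationary Gaussian processes, Theory Probab. Appl. 5 (1960) 204--208.

\bibitem{LP} M. L. Lapidus, C. Pomerance, The Riemann zeta-function and the one-dimensional Weyl--Berry conjecture for fractal drums, Proc. London Math. Soc. 66 (1993) 41--69.

\bibitem{LS} W. V. Li, Q.-M. Shao, Gaussian processes: inequalities, small ball probabilities and applications, in: Handbook of Statistics 19, North-Holland, 2001, pp. 533--597.

\bibitem{LiSh} R. S. Liptser, A. N. Shiryaev, Statistics of Random Processes I, second ed., Springer, 2001.

\bibitem{Mas} A. Mas, Lower bound in regression for functional data by representation of small ball probabilities, Electron. J. Stat. 6 (2012) 1745--1778.

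\bibitem{Mol} G. M. Molchan, Maximum of a fractional Brownian motion: probabilities of small values, Comm. Math. Phys. 205 (1999) 97--111.

\bibitem{Mon} C. M\"onch, Local structure at the maximum and sharp persistence asymptotics of rough fractional Brownian motion, arXiv:2607.21374 (2026).

\bibitem{MR} D. Monrad, H. Rootz\'en, Small values of Gaussian processes and functional laws of the iterated logarithm, Probab. Theory Related Fields 101 (1995) 173--192.

\bibitem{NS} I. Norros, E. Saksman, Local independence of fractional Brownian motion, Stochastic Process. Appl. 119 (2009) 3155--3172. Theorem numbering as in arXiv:0711.4809.

\bibitem{Sen} Bl. Sendov, Hausdorff Approximations, Kluwer, 1990.

\bibitem{Sharp} Sharp persistence asymptotics for fractional Brownian motion, preprint, arXiv:2612.33510 (2026).

\end{thebibliography}

\end{document}
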